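# The Minimax Rate for Dating a Common Change in Dependent Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel of $p$ series is observed at $n$ time points, and its mean shifts by a vector $\delta$ at an unknown common date. The errors form a vector moving average whose coefficient norms sum to at most $\gamma$. Least squares is known to date the change when $n\|\delta\|^2/(p\gamma^2)\to\infty$, whereas for independent observations $p$ can essentially be replaced by $\sqrt p$. We show that the minimax dating error is, up to constants and truncation at $n$,

$$\frac{\gamma^2}{\|\delta\|^2}+\frac{p\gamma^4}{n\|\delta\|^4}+\frac1N\Big(\frac{\omega\,p\gamma^2}{n\|\delta\|^2}\Big)^{q/(q-2)} .$$

Here the innovations have $q\in(2,4]$ bounded moments and split into $N$ independent blocks, and $\omega$ is the share of $\gamma$ carried by lags of order $n$. One estimator, computable in $O(np)$ operations, attains this rate without knowing $\gamma,q,N$ or $\omega$. The third term is new, and it remains even if all autocovariances are known. It implies that the least squares condition is necessary for exact dating, by any method, once the innovation coordinates are uncorrelated rather than independent. With only two bounded moments, that condition is necessary even for consistency.

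## 1 Introduction

When many series respond to one event, pooling them can reveal the date of the event even though no single series does. In economic and financial applications the series depend on each other and on their own past. This paper asks how much information about the date survives that dependence.

We work with the mean shift model

$$X_t=\mu+\delta\,I(t>\tau)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j\ge0}A_j\eta_{t-j},\qquad t=1,\dots,n, \tag{1.1}$$

where $X_t\in\mathbb R^p$, the $\eta_t$ are i.i.d. with identity covariance, and $\sum_j\|A_j\|\le\gamma$. The goal is to estimate the integer $\tau$.

**Literature review:** Bai (2010) analyzed least squares for independent series. Bhattacharjee, Banerjee and Michailidis (2019), henceforth BBM, treated (1.1) with general $A_j$ and i.i.d. innovation coordinates with four moments. Under

$$\textbf{(SNR)}\qquad \frac{n\|\delta\|^2}{p\gamma^2}\to\infty$$

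they obtained an error of order $\gamma^2/\|\delta\|^2$, and hence exact recovery of $\tau$ when also $\|\delta\|/\gamma\to\infty$. Sun, Karmakar and Michailidis (2026) use the same condition to initialize their procedure for Gaussian vector autoregressions.

For observations that are independent over time, much less signal is needed. Wang and Shao (2023) removed the diagonal terms from the least squares criterion. With identity covariance they need $n\|\delta\|^2\gg\sqrt{p\log n}$, and they found a regime in which the error is of order $p/(n\|\delta\|^4)$. Optimality results for independent data include Korostelev and Lepski (2008), Pilliat, Carpentier and Verzelen (2023) and, for sparse shifts, Reale, Price and Robertson (2027).

Under temporal dependence, Wang, Zhou, Liu and Feng (2026) obtain an error of order $\sqrt p/\|\delta\|^2+\sqrt n/\|\delta\|$. They assume sub-Gaussian errors, stretched-exponential decay of dependence and summable cross-sectional cumulants. For the problem of testing whether a change exists, minimax rates are given by Liu, Gao and Samworth (2021), who allow dependent Gaussian errors that need not be stationary, and by Li, Chen, Wang and Yu (2023), who allow heavy tails. To our knowledge, neither the optimal dating error in (1.1) nor the necessity of (SNR) has been determined.

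**Key contributions:** We obtain matching upper and lower bounds for (1.1), with no logarithmic gap and no restriction on $p$ relative to $n$ (Theorems 2.1 and 2.2). The status of (SNR) turns out to depend on features of the errors that autocovariances do not show.

1. With independent innovation coordinates and four bounded moments, (SNR) is stronger than consistency requires by a factor $\sqrt p$.
2. With uncorrelated coordinates, the two conditions of BBM are necessary and sufficient for exact recovery. Two common volatility factors are enough to force this (Theorem 2.3 and Corollary 2.2).
3. With only two bounded moments, (SNR) is necessary and sufficient for consistency, even for i.i.d. coordinates (Proposition 2.4).

The general rate interpolates between these cases. Its lower bound rests on an exact identity by which a shock can be exchanged for a displacement of the change point.

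Section 1.1 defines the class of models. Section 2 presents the estimator, the main results and examples. All proofs are in Section 3.

### 1.1 Modeling Framework

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Fix $c^*\in(0,1/2)$, $q\in[2,4]$ and $K\ge2$, and put

$$\mathcal T=\mathbb Z\cap[c^*n,(1-c^*)n],\qquad g=\lfloor c^*n/3\rfloor .$$

Let $\gamma,s>0$ and $\omega\in[0,1]$, and let $N$ divide $p$. The class $\mathcal P$ consists of all models (1.1) that satisfy the following.

**(M1)** $\tau\in\mathcal T$, $\mu\in\mathbb R^p$ and $\|\delta\|^2\ge s\gamma^2$.

**(M2)** The $p\times p$ matrices $A_j$ satisfy $\sum_{j\ge0}\|A_j\|\le\gamma$ and $\sum_{j>g}\|A_j\|\le\omega\gamma$.

**(M3)** The $\eta_t$ are i.i.d. with mean zero and covariance $I_p$, and $E|\eta_{kt}|^q\le K^q$ for every $k$. The coordinates of $\eta_t$ form $N$ independent consecutive blocks of size $b=p/N$.

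As in BBM, the means and coefficient matrices may change with $n$. So may the innovation law, subject to (M3). The choice $\omega=1$ places no restriction on the decay of $A_j$, and $N=1$ places none on dependence among the coordinates beyond zero correlation. The setting of BBM corresponds to $q=4$, $N=p$, $\omega=1$.

For an integer $h\ge1$, the minimax risk is

$$R(h)=\inf_{\tilde\tau}\sup_{\mathcal P}P(|\tilde\tau-\tau|\ge h),$$

where $\tilde\tau$ ranges over integer-valued estimators. By rescaling, $R(h)$ does not depend on $\gamma$. *Exact recovery* means $R(1)\to0$. *Consistency* means $R(\lceil\epsilon n\rceil)\to0$ for every $\epsilon>0$. We write

$$\rho=ns/p$$

for the ratio in (SNR).

Choose $c_0>0$ and $n_0\ge1/c_0$, depending only on $c^*$, such that $n\ge n_0$ and $h\le c_0n$ imply $2h\le g$ and $8h\le|\mathcal T|$. We assume $n\ge n_0$ throughout. Constants $c,C$ depend at most on $c^*,q,K$.

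## 2 The change point estimator and its minimax properties

For each candidate date $x$, form a near contrast and a far contrast,

$$U_x=\sum_{i=1}^{g}(X_{x+i}-X_{x+1-i}),\qquad V_x=\sum_{i=2g+1}^{3g}(X_{x+i}-X_{x+1-i}),$$

and define

$$\hat\tau=\arg\max_{3g\le x\le n-3g}U_x'V_x , \tag{2.1}$$

with ties broken arbitrarily. Like trimmed least squares, $\hat\tau$ uses only the data and $c^*$. Running sums compute it in $O(np)$ operations.

Its accuracy is described by $\psi=\psi_1+\psi_2+\psi_3$, where

$$\psi_1(h)=\frac1{\sqrt{hs}},\qquad \psi_2(h)=\frac1s\sqrt{\frac p{nh}},\qquad \psi_3(h)=\frac{\omega}{\rho}\,(Nh)^{2/q-1}.$$

**Theorem 2.1.** *For every $q\in[2,4]$ and every integer $h\ge1$,*

$$\sup_{\mathcal P}P(|\hat\tau-\tau|\ge h)\le C\psi(h).$$

**Remark 2.1.** The criterion combines two existing devices. The first is the moving sum (Eichinger and Kirch, 2018; Li, Chen, Wang and Wu, 2024). It makes the pure noise part of $U_x'V_x$ stationary in $x$, so that its mean, which can be of order $np\gamma^2$, is the same at every date. The second is a time gap between the two factors of an inner product (Wang, Zhu, Volgushev and Shao, 2022; Gao, Wang and Shao, 2023). It produces the factor $\omega$ in $\psi_3$.

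### 2.1 Lower bounds

The main result is that no estimator improves on Theorem 2.1.

**Theorem 2.2.** *Let $1\le h\le c_0n$, and suppose that $q>2$ or $h=1$. There is a constant $C_0$ such that*

$$\psi(h)\ge C_0\quad\text{implies}\quad R(h)\ge1/4 .$$

*The bound holds even if the errors are serially uncorrelated and their covariance matrix is known. For $N=p$ it holds with i.i.d. innovation coordinates.*

For $q>2$, put

$$r_1=\frac1s,\qquad r_2=\frac p{ns^2},\qquad r_3=\frac1N\Big(\frac\omega\rho\Big)^{q/(q-2)},\qquad r=r_1+r_2+r_3 .$$

Then $\psi(h)=(r_1/h)^{1/2}+(r_2/h)^{1/2}+(r_3/h)^{1-2/q}$, so the two theorems give the minimax rate.

**Corollary 2.1.** *Let $2<q\le4$.*

*(a) For each $\epsilon>0$ there is $C_\epsilon$ such that $\sup_{\mathcal P}P(|\hat\tau-\tau|\ge C_\epsilon r)\le\epsilon$.*

*(b) $R(h)\ge1/4$ for all integers $1\le h\le c\min(r,n)$.*

*In particular, consistency is possible if and only if $r/n\to0$.*

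The proof of Theorem 2.2 uses rare, large innovations. When coordinates are dependent, the same obstruction arises with light tails and a fully known error distribution.

**Theorem 2.3.** *Let $b\ge2$, $\omega>0$ and $1\le h\le c_0n$. Then*

$$R(h)\ge\tfrac14\exp(-CNh\rho^2/\omega^2)-e^{-p/36}.$$

*This holds for a single, known error process. Its innovations are Gaussian variables multiplied by volatility factors, two per block, whose squares have a fixed gamma distribution.*

At $q=2$ the function $\psi_3$ does not decrease with $h$. The next result shows that this reflects the problem and not the proof.

**Proposition 2.4.** *Let $q=2$ and $\omega=1$. Then $R(h)\ge c/(1+\rho)$ for $1\le h\le c_0n$, even with i.i.d. innovation coordinates. Consequently, consistency is possible if and only if $\rho\to\infty$.*

**Discussion of Theorems 2.1–2.3.** The table gives the critical size of $n\|\delta\|^2/\gamma^2$ when $\omega=1$. Each goal is attained by $\hat\tau$ when this quantity is of larger order than the entry. It is unattainable below a small constant multiple of the entry.

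| Innovation coordinates | Consistency | Exact recovery |
|---|---|---|
| independent, $q=4$ | $\sqrt p$ | $n+\sqrt{np}$ |
| independent, $2<q<4$ | $\sqrt p+(np)^{2/q}/n$ | $n+\sqrt{np}+p^{2/q}$ |
| uncorrelated, $q=4$ | $\sqrt p+p/\sqrt n$ | $n+p$ |
| either, $q=2$ | $p$ | $n+p$ |

The terms $r_1$ and $r_2$ are already present for independent Gaussian data, and we claim no novelty for their lower bounds. The first is the error when the direction of $\delta$ is known. The second is the cost of learning that direction.

To see where $r_3$ comes from, suppose that a shock has a large transitory effect and a small lasting effect, which may have either sign. If the direction of $\delta$ is uniformly random and the errors are rotation invariant in law, the data carry information only through the inner products $X_t'X_u$. Lemma 3.3 shows that reversing the sign of a lasting effect can change these inner products in exactly the same way as moving the change point. The date is therefore confounded with the random balance between the two kinds of shock. In Theorem 2.3 that balance fluctuates through volatility. In Theorem 2.2 it fluctuates through the numbers of large shocks of each duration.

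That large shocks can resemble breaks is a familiar idea in econometrics; see Engle and Smith (1999). Our recursion over durations is modeled on the hierarchies of long edges in long-range percolation (Biskup, 2004).

### 2.2 Illustrative Examples

**Example 2.1 (Geometric decay).** Suppose $\|A_j\|\le D\vartheta^j$ for fixed $D$ and $\vartheta<1$, as for uniformly stable VARMA processes, and let $\log p=o(n)$. Then $\omega$ can be taken exponentially small in $n$, and $\psi_3\le\omega\sqrt p\,\psi_2=o(\psi_2)$ for $h\le n$. So $\hat\tau$ attains the independent Gaussian rate $r_1+r_2$ with only two moments and with merely uncorrelated innovation coordinates. For comparison, the bound of Wang, Zhou, Liu and Feng (2026) is of order $\sqrt{n(r_1+r_2)}$.

**Example 2.2 (Polynomial decay).** Let $q=4$, and replace (M2) by $\|A_j\|\le\gamma(j+1)^{-1-a}$ for a fixed $a>0$. With constants depending also on $a$, the minimax rate is

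$$\frac1s+\frac p{ns^2}+\frac{p^2}{Nn^{2+2a}s^2}.$$

The upper bound is Theorem 2.1 with $\omega\asymp n^{-a}$. The first two lower bounds use only $A_0$. The last term exceeds the second only if $b\ge2$ and $p>n$. In that case Theorem 2.3 applies with $\omega=n^{-a}$, because the filter in its proof has the required decay.

**Example 2.3 (Adding series).** Let $q=4$ and $\gamma=\omega=1$, and let the root mean square shift per series be at least $d$, so that $s=pd^2$. Then

$$r=\frac1{pd^2}+\frac1{npd^4}+\frac1{Nn^2d^4}.$$

With independent coordinates, $r\to0$ as $p\to\infty$. This is the gain from pooling emphasized by Bai (2010). With $N$ fixed, $r$ has the positive limit $1/(Nn^2d^4)$, however many series are added.

**Corollary 2.2 (Connection to the results of BBM).** *Let $N=1$, $\omega=1$ and $q\in[2,4]$. As $n\to\infty$, with $p$ and $s$ varying arbitrarily, exact recovery is possible if and only if $s\to\infty$ and $\rho\to\infty$.*

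**Remark 2.2.** These are worst-case rates over unstructured shifts. We do not derive a limit law for $\hat\tau$. We also do not claim sharpness in the endpoint case $q=2$ when $0<\omega<1$ and $h>1$.

## 3 Appendix: Proofs

We use Doob's $L^2$ inequality and three standard bounds for the partial sums $S_x$ of independent centered variables $Y_1,\dots,Y_h$:

- $E\max_{x\le h}|S_x|\le4E|S_h|$, by symmetrization and Lévy's inequality;
- $E|S_h|^a\le2\sum_iE|Y_i|^a$ for $1\le a\le2$ (von Bahr–Esseen);
- $E|S_h|^q\le C\{(\sum_iEY_i^2)^{q/2}+\sum_iE|Y_i|^q\}$ for $2\le q\le4$ (Rosenthal).

We write $\mathrm{TV}$ for the total variation distance between the laws of two random objects. It is convex under mixing. It does not increase under a common Markov kernel, such as the addition of an independent summand.

### 3.1 Useful lemmas

For a real stationary sequence $Y=(Y_x)_{x\in\mathbb Z}$, let

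$$\mathrm{osc}_h(Y)=E\max_{0\le x\le h}|Y_x-Y_0|,\qquad T_h(Y)=\sup_{|x-\tau|\ge h}\frac{|Y_x-Y_\tau|}{|x-\tau|}.$$

**Lemma 3.1.** *For $y>0$, $P(T_h(Y)>y)\le8\,\mathrm{osc}_h(Y)/(hy)$.*

*Proof.* By stationarity take $\tau=0$. Let $B_i$ be the range of $Y$ on $\{ih,\dots,(i+1)h\}$. The sequence $(B_i)$ is stationary and $EB_0\le2\,\mathrm{osc}_h(Y)$. For $x\ge h$ and $m=\lceil x/h\rceil\le2x/h$,

$$\frac{|Y_x-Y_0|}{x}\le\frac2h\cdot\frac1m\sum_{i=0}^{m-1}B_i .$$

The maximal ergodic inequality states that $P(\sup_m m^{-1}\sum_{i=0}^{m-1}B_i>u)\le EB_0/u$. Apply it with $u=hy/2$, and argue in the same way for $x\le-h$. ∎

**Lemma 3.2.** *Let $\phi,\varphi:\mathbb Z\to[-1,1]$ each have at most $n$ nonzero values and total variation at most $4$. Put $\zeta_x=\sum_t\phi(t-x)\eta_t$ and $\bar\zeta_x=\sum_t\varphi(t-x)\eta_t$. Under (M3), for $h\le n$, $v\in\mathbb R^p$ and any $p\times p$ matrix $B$,*

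$$\mathrm{osc}_h(v'\zeta)\le8\|v\|\sqrt h,$$

$$\mathrm{osc}_h(\zeta'B\bar\zeta)\le C\|B\|\big\{\sqrt{pnh}+b(Nh)^{2/q}I(\phi\varphi\not\equiv0)\big\}.$$

*Proof.* For finitely supported $f$, any sequence $(y_t)$ and $x\ge0$,

$$\sum_t\{f(t-x)-f(t)\}y_t=\sum_a\{f(a)-f(a+1)\}\sum_{i=1}^xy_{a+i}. \tag{3.1}$$

This and Doob's inequality give the first bound. For the second, split

$$\zeta_x'B\bar\zeta_x=\sum_{t,u}\phi(t-x)\varphi(u-x)\,\eta_t'B\eta_u$$

into its terms with $t\ne u$ and those with $t=u$.

*Terms with $t\neq u$.* Their increments from $0$ to $x=1,\dots,h$ form a vector $F=\sum_{t\ne u}c_{tu}\,\eta_t'B\eta_u$, where $c_{tu}\in\mathbb R^h$ has entries $\phi(t-x)\varphi(u-x)-\phi(t)\varphi(u)$. We use the usual decoupling argument (de la Peña and Giné, 1999).

Let $\eta^*$ be an independent copy of $\eta$, and let $\mathcal I$ contain each index independently with probability $1/2$. Then $F=4E_{\mathcal I}\sum_{t\in\mathcal I,u\notin\mathcal I}c_{tu}\eta_t'B\eta_u$. For fixed $\mathcal I$, replacing $\eta_u$ by $\eta_u^*$ preserves the law of the inner sum. The resulting sum is the conditional expectation of $\sum_{t,u}c_{tu}\eta_t'B\eta^*_u$ given $(\eta_t)_{t\in\mathcal I}$ and $(\eta^*_u)_{u\notin\mathcal I}$. By Jensen's inequality,

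$$E\|F\|_\infty\le4E\max_{x\le h}|\zeta_x'B\bar\zeta_x^*-\zeta_0'B\bar\zeta_0^*|,$$

where $\bar\zeta^*$ is built from $\eta^*$. The difference on the right equals

$$(\zeta_x-\zeta_0)'B\bar\zeta_0^*+\zeta_0'B(\bar\zeta_x^*-\bar\zeta_0^*)+(\zeta_x-\zeta_0)'B(\bar\zeta_x^*-\bar\zeta_0^*).$$

By (3.1), this is a linear combination, of total absolute weight at most $24$, of processes $S_x'B\bar\zeta_0^*$, $\zeta_0'BS_x^*$ and $S_x'BS_x^*$. Here $S$ and $S^*$ are random walks built from $\eta$ and $\eta^*$. Each process is a martingale in $x$, and its second moment at $x=h$ is at most $nh\|B\|_F^2$. Doob's inequality gives $E\|F\|_\infty\le C\|B\|\sqrt{pnh}$.

*Terms with $t=u$.* These vanish if $\phi\varphi\equiv0$. Otherwise apply (3.1) to $f=\phi\varphi$, whose total variation is at most $8$, and to $y_t=\eta_t'B\eta_t-\mathrm{tr}B$. The centering does not affect increments. The contribution to $\mathrm{osc}_h$ is at most $32E|\sum_{t=1}^hy_t|$.

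In this last sum, the products between different blocks are centered and have total variance at most $2h\|B\|_F^2\le2hp\|B\|^2$. The rest is a sum of $Nh$ independent centered within-block forms, each with $L^{q/2}$ norm at most $2K^2b\|B\|$. By von Bahr–Esseen, its expected absolute value is at most $4K^2b\|B\|(Nh)^{2/q}$. ∎

The remaining lemmas serve the lower bounds. For $v\in\mathbb R^n$ write $[v]=vv'$. For $0\le x\le n$ let $w_x=(I(t>x))_{t=1}^n$. We identify a filter with its polynomial, and $\|f\|_1$ denotes the sum of the absolute coefficients of $f$. For $1\le L\le g$ define

$$\alpha_L(z)=\frac1L\sum_{j=0}^{L-1}z^j,\qquad \beta_L(z)=\frac1{2n}\Big(\sum_{j=0}^{L-1}z^j+2\sum_{j=L}^{n-1}z^j\Big),\qquad a_L^\pm=\frac{\alpha_L\pm\omega\beta_L}{\sqrt2}.$$

Both $\|\alpha_L\|_1$ and $\|\beta_L\|_1$ are at most $1$. Let $u^\pm_{L,x}\in\mathbb R^n$ be the response of $a_L^\pm$, at times $1,\dots,n$, to a unit impulse at time $x+1$.

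**Lemma 3.3 (Exchange identity).** *For $0\le x\le n-L$,*

$$[u^+_{L,x}]-[u^-_{L,x}]=\frac{\omega}{nL}\big([w_x]-[w_{x+L}]\big).$$

*Proof.* We have

$$\sqrt2\,u_{L,x}^\pm=\frac{w_x-w_{x+L}}{L}\pm\frac{\omega(w_x+w_{x+L})}{2n}.$$

Now use $[u+v]-[u-v]=2(uv'+vu')$. ∎

**Lemma 3.4.** *Let $Z$ be an $m\times n$ matrix with independent $\mathcal N(0,\sigma^2I_n)$ rows $z_1',\dots,z_m'$, where $\sigma\ge1$. Let $O$ be an independent Haar orthogonal $m\times m$ matrix.*

*(a) For a fixed $m\times n$ matrix $M$, the laws of $OM$ and of $(M+Z)'(M+Z)$ depend on $M$ only through $M'M$.*

*(b) Put $H(u)=[u+z_1]+\sum_{k=2}^m[z_k]$. If $m\ge7$, then*

$$\mathrm{TV}(H(u),H(v))\le C\|u-v\|(1+\|u\|+\|v\|)/\sqrt m .$$

*Proof.* (a) Two matrices with the same Gram matrix differ by an orthogonal factor on the left. The claim follows from the invariance of the laws of $O$ and $Z$.

(b) By scaling take $\sigma=1$. By a rotation of $\mathbb R^n$, assume that $u$ and $v$ are supported on the first two coordinates. Let $Y$ consist of the first two columns of $e_1u'+Z$, and let $Z_2$ consist of the others. Then $H(u)$ is distributed as the Gram matrix of $(OY,Z_2)$. By (a), this is obtained from $Y'Y$ by a kernel that does not involve $u$. So we may assume $n=2$.

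The Wishart matrix $W=\sum_{k\ge2}[z_k]$ has a density proportional to $(\det W)^{(m-4)/2}e^{-\mathrm{tr}W/2}$. Extended by zero outside the positive definite cone, this density is continuously differentiable. Integrating its derivative in a symmetric direction $D$ gives

$$\mathrm{TV}(W+D,W)\le\tfrac14E\big|\mathrm{tr}\{D((m-4)W^{-1}-I_2)\}\big| .$$

By rotation invariance, $D$ may be taken diagonal. Each $(m-4)(W^{-1})_{ii}$ is distributed as $(m-4)/\chi^2_{m-2}$, which has mean $1$ and variance $2/(m-6)$. The bound is therefore at most $C\|D\|/\sqrt m$.

Finally, condition on $z_1$ and take $D=[u+z_1]-[v+z_1]$. Its norm is at most $\|u-v\|(\|u\|+\|v\|+2\|z_1\|)$, and $E\|z_1\|\le\sqrt2$. ∎

**Lemma 3.5.** *Let $\nu,\nu^*$ be probability measures with $\nu\ge\epsilon\nu^*$. Draw $m$ independent vectors from $\nu$. Replacing one of them by an independent draw from $\nu^*$ changes the law of the sum of their outer products by at most $(4m\epsilon)^{-1/2}$ in total variation.*

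*Proof.* The replaced index may be chosen uniformly at random. The likelihood ratio of the sample is then $m^{-1}\sum_kf(y_k)$, where $f=d\nu^*/d\nu\le1/\epsilon$. It has mean $1$ and variance at most $1/(m\epsilon)$. ∎

**Lemma 3.6.** *Let $f$ be a real polynomial with $\|f\|_1\le1/2$. There is a real polynomial $f^\sharp$ of no larger degree such that $|f|^2+|f^\sharp|^2=1$ on the unit circle and $\|f^\sharp-1\|_1\le\|f\|_1$.*

*Proof.* By the Fejér–Riesz theorem, the positive trigonometric polynomial $1-|f|^2$ equals $|f^\sharp|^2$ for a real polynomial $f^\sharp$ of no larger degree, with no zero in the closed unit disc and $f^\sharp(0)>0$. Write $\log f^\sharp=\sum_{j\ge0}c_jz^j$. On the circle,

$$\log(1-|f|^2)=2c_0+\sum_{j\ge1}c_j(z^j+z^{-j}).$$

Expanding the logarithm on the left gives $2\sum_j|c_j|\le-\log(1-\|f\|_1^2)$. Hence

$$\|f^\sharp-1\|_1\le(1-\|f\|_1^2)^{-1/2}-1\le\|f\|_1 .\qquad∎$$

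### 3.2 Proof of Theorem 2.1

We may assume $h\le n$. Note that $\mathcal T\subset[3g,n-3g]$. Let $d=|x-\tau|$. The pair of times $(x+1-i,\,x+i)$ straddles the change exactly when $i>d$. Therefore

$$U_x=u_x\delta+\tilde U_x,\qquad V_x=v_x\delta+\tilde V_x,\qquad u_x=(g-d)_+,\qquad v_x=\min\{g,(3g-d)_+\}.$$

The noise parts are $\tilde U_x=\sum_t\phi(t-x)\varepsilon_t$ and $\tilde V_x=\sum_t\varphi(t-x)\varepsilon_t$, with

$$\phi=I_{[1,g]}-I_{[1-g,0]},\qquad \varphi=I_{[2g+1,3g]}-I_{[1-3g,-2g]} .$$

They are defined for all $x\in\mathbb Z$ and are jointly stationary.

We have $g^2-u_xv_x=g\min(d,g)\ge cnd$. Also, $u_x$ and $v_x$ lie in $[0,g]$ and are within $d$ of $g$. If $|\hat\tau-\tau|\ge h$, then $U_x'V_x\ge U_\tau'V_\tau$ for some $x$ with $d\ge h$. Expanding this inequality and dividing by $d$ gives

$$cn\|\delta\|^2\le gT_h(\delta'\tilde U)+gT_h(\delta'\tilde V)+|\delta'\tilde U_\tau|+|\delta'\tilde V_\tau|+T_h(\tilde U'\tilde V). \tag{3.2}$$

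Write $\tilde U_x=\sum_iA_i\zeta^{(i)}_x$ and $\tilde V_x=\sum_jA_j\bar\zeta_x^{(j)}$, where $\zeta^{(i)}$ and $\bar\zeta^{(j)}$ are as in Lemma 3.2 with weights $\phi(\cdot+i)$ and $\varphi(\cdot+j)$. These series converge absolutely in $L^2$. By the triangle inequality and that lemma,

$$\mathrm{osc}_h(\delta'\tilde U)+\mathrm{osc}_h(\delta'\tilde V)\le C\gamma\|\delta\|\sqrt h,\qquad E|\delta'\tilde U_\tau|+E|\delta'\tilde V_\tau|\le C\gamma\|\delta\|\sqrt n .$$

The supports of $\phi$ and $\varphi$ are at distance $g+1$. Hence $\phi(\cdot+i)\varphi(\cdot+j)\equiv0$ unless $\max(i,j)>g$. By (M2), the sum of $\|A_i\|\|A_j\|$ over such pairs is at most $2\omega\gamma^2$. Applying Lemma 3.2 with $B=A_i'A_j$ and summing over $i,j$ gives

$$\mathrm{osc}_h(\tilde U'\tilde V)\le C\gamma^2\{\sqrt{pnh}+\omega b(Nh)^{2/q}\}.$$

On the event (3.2), one of the five terms on the right is at least a fifth of the left side. Lemma 3.1 and Markov's inequality bound the probability of this by

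$$C\Big\{\frac{\gamma}{\|\delta\|\sqrt h}+\frac{\gamma}{\|\delta\|\sqrt n}+\frac{\gamma^2\sqrt{pnh}}{nh\|\delta\|^2}+\frac{\gamma^2\omega b(Nh)^{2/q}}{nh\|\delta\|^2}\Big\}\le C\psi(h).\qquad∎$$

### 3.3 Proof of Theorem 2.2

Take $\mu=0$, and fix $\tau_0,\tau_1\in\mathcal T$ with $\tau_1-\tau_0=2h-1$. No integer is within $h-1$ of both. So if $P_i$ is a mixture of laws in $\mathcal P$ with change point $\tau_i$, then

$$R(h)\ge\tfrac12\{1-\mathrm{TV}(P_0,P_1)\}. \tag{3.3}$$

It suffices to find mixtures with $\mathrm{TV}(P_0,P_1)\le1/2$. We abbreviate $\psi_i=\psi_i(h)$.

**Step 1: the first two terms.** Let the errors be i.i.d. $\mathcal N(0,I_p)$, with $\gamma=1$. Taking $\delta=\sqrt s\,e_1$ in (3.3) gives

$$R(h)\ge\Phi\big(-\tfrac12\sqrt{(2h-1)s}\big), \tag{3.4}$$

where $\Phi$ is the standard normal distribution function. This exceeds $1/4$ if $\psi_1\ge2$. Assume from now on that $\psi_1<2$, so that $ns\ge hs>1/4$.

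If $p\le6$, then $\psi_2<10$. If $p\ge7$, let $\delta$ be uniform on the sphere of radius $\sqrt s$. Lemma 3.4 gives

$$\mathrm{TV}(P_0,P_1)\le C\sqrt{hs}\,\sqrt{ns/p}=C/\psi_2 .$$

Hence there is $C_2\ge10$ such that the theorem holds whenever $\psi_2>C_2$.

It remains to treat the case $\psi_1<2$, $\psi_2\le C_2$, with $\psi_3$ larger than a constant of our choice. In particular $\omega>0$.

Put $\theta=(q-2)/16$ if $q>2$. If $q=2$, in which case $h=1$, put $\theta=1/8$. In both cases $h^{4\theta}\le h^{1-2/q}$. Since $\psi_3/\psi_2\le\sqrt p\,h^{2/q-1}$, we have

$$\rho\le\rho/\omega\le\psi_3^{-1}h^{-4\theta},\qquad p\ge(\psi_3/C_2)^2h^{8\theta}. \tag{3.5}$$

**Step 2: the innovations.** We construct models with $\gamma=6$ and $\|\delta\|=\Delta:=6\sqrt s$. The construction involves a small constant $\kappa\le C_2^{-2}$ and a large constant $\Lambda$. Both are fixed in Step 5, independently of $\psi_3$.

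Let $l_0$ and $l_1$ be the largest integers with

$$2^{l_0}\le\max\{1,\ \kappa h^{-\theta}p/(ns^2)\},\qquad 2^{l_1}\le2h-1 .$$

Since $p/(ns^2)=h\psi_2^2$, we have $0\le l_0\le l_1$. Write $t_l=2^l/h$. For the *levels* $l=l_0,\dots,l_1$ set

$$\epsilon_l=c_1t_l^\theta,\qquad M_l^2=\frac{n2^l\Delta^2}{\omega\epsilon_l^2},\qquad \pi_l=\frac{\Lambda}{p\,2^l\,t_l^{2\theta}},$$

where $c_1=c_1(\theta)>0$ is small enough that $\sum_l\epsilon_l\le1/2$.

Using (3.5) and the identity $nhs/\omega=b(Nh)^{2/q}/\psi_3$, and summing geometric series, we obtain

$$\pi_*:=8n\sum_l\pi_l\le C\Lambda\kappa^{-1}\rho^2h^{3\theta}\le C\Lambda\kappa^{-1}\psi_3^{-2}, \tag{3.6}$$

$$\sum_l\pi_lM_l^2\le C\Lambda(\rho/\omega)h^{4\theta}\le C\Lambda\psi_3^{-1}, \tag{3.7}$$

$$b^{1-q/2}\sum_l\pi_lM_l^q\le C\Lambda\psi_3^{-q/2}\sum_lt_l^{\,q/2-1-(q+2)\theta}\le C\Lambda\psi_3^{-q/2}. \tag{3.8}$$

In (3.8), the exponent of $t_l$ is at least $(q-2)/8$ when $q>2$, and $t_l<2$. When $h=1$ there is just one level, with $t_0=1$. All three bounds are as small as we wish when $\psi_3$ is large.

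Let $\xi_{kt}=z_{kt}+J_{kt}$, where all the variables on the right are independent. The $z_{kt}$ are standard normal. The *shock* $J_{kt}$ equals each of $\pm M_l$ with probability $\pi_l/2$, for each level $l$, and is otherwise zero. By (3.7), $\varsigma^2:=E\xi_{kt}^2\in[1,2]$.

Let $Q$ be block diagonal, with $N$ copies of the $b\times b$ Hartley matrix, whose entries are

$$b^{-1/2}\{\cos(2\pi jk/b)+\sin(2\pi jk/b)\},\qquad 0\le j,k<b .$$

This matrix is orthogonal and its entries are bounded by $\sqrt{2/b}$. Put $\eta_t=Q\xi_t/\varsigma$.

Then $\eta_t$ has identity covariance and $N$ independent blocks. By Rosenthal's inequality, (3.7) and (3.8), the $L^q$ norm of each coordinate of $QJ_t$ is at most $1/2$ for large $\psi_3$. The $L^q$ norm of $\eta_{kt}$ is then at most $3^{1/4}+1/2<2$, so (M3) holds. If $N=p$, then $Q=I_p$ and the coordinates are i.i.d.

**Step 3: the filters.** We form $m=\lfloor p/4\rfloor$ scalar series, called rows. Each row is the sum of four filtered coordinate sequences of $\xi$, and different rows use disjoint sets of coordinates.

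Assign $m_l=\lfloor\epsilon_lm\rfloor$ rows to level $l$. With $L=2^l$, their four filters are

$$\epsilon_la_L^+,\qquad\epsilon_la_L^-,\qquad(\epsilon_l\alpha_L)^\sharp,\qquad\omega(\epsilon_l\beta_L)^\sharp .$$

By (3.5), $m_l\ge\epsilon_lp/10$ for large $\psi_3$. The other rows are *base rows*, with filters $0,0,1,\omega$. There are at least $m/2$ base rows, and we let row 1 be one of them.

On the unit circle, $|a_L^+|^2+|a_L^-|^2=|\alpha_L|^2+\omega^2|\beta_L|^2$. So in every row the squared moduli of the four filters sum to $\sigma^2:=1+\omega^2$. On times $1,\dots,n$, each row is therefore a $\mathcal N(0,\sigma^2I_n)$ vector plus an independent response to its shocks.

Let $\tilde A_j$ be the $m\times p$ coefficient matrices of this system. Their rows have disjoint supports, so $\|\tilde A_j\|$ is the largest row norm. By Lemma 3.6,

$$\sum_j\|\tilde A_j\|\le2+4\sum_l\epsilon_l\le4,\qquad\sum_{j>g}\|\tilde A_j\|\le2\omega\sum_l\epsilon_l\le\omega .$$

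The second bound holds because $\alpha_L$ and $(\epsilon_l\alpha_L)^\sharp$ have degree less than $L\le g$.

For an orthogonal $m\times m$ matrix $O$, take $A_j=\varsigma O\tilde A_jQ'$ and $\delta=\Delta Oe_1$, each padded with $p-m$ zero rows. This model lies in $\mathcal P$. Its errors are serially uncorrelated, and their covariance $\varsigma^2\sigma^2\mathrm{diag}(I_m,0)$ does not depend on $O$. Let $P_0,P_1$ be the mixtures over Haar distributed $O$.

The nonzero part of the data is $OY$, where $Y$ is the $m\times n$ matrix of rows with $\Delta w_\tau$ added to row 1. By Lemma 3.4(a), it suffices to compare the two laws of $Y'Y$. This matrix is the sum of the outer products of the independent rows.

Each row involves at most $8n$ of the variables $J_{kt}$. Call it *clean* if they all vanish, which fails with probability at most $\pi_*$. By Markov's inequality, with probability at least $1-3\pi_*$, row 1 and at least half of the base rows are clean. Condition on any values of the base row shocks for which this holds.

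When the change is at $x$, the clean base rows contribute $H_x:=H(\Delta w_x)$ to $Y'Y$, where $H$ is as in Lemma 3.4 with at least $p/20\ge7$ rows. The other base rows contribute an independent summand whose law does not involve $x$, so we may drop it. Let $G_l$ be the contribution of level $l$, and put $\Sigma_l=\sum_{l_0\le i<l}G_i$. For $0\le l\le l_1+1$ define

$$d_l=\max\big\{\mathrm{TV}(H_x+\Sigma_l,\ H_y+\Sigma_l):\ 0\le x,y\le n,\ |x-y|<2^l\big\}.$$

We will show, uniformly in the conditioning, that

$$d_l\le\tfrac18t_l^{\theta/2},\qquad0\le l\le l_1+1. \tag{3.9}$$

Since $2h-1<2^{l_1+1}<4h$, this gives $\mathrm{TV}(P_0,P_1)\le1/4+3\pi_*\le1/2$ for large $\psi_3$, and proves the theorem.

**Step 4: moving the change point with one shock.** Fix an integer $D\ge1$ and a level $l$. Let $L=2^l$ and $l'=(l-D)_+$. Given $0\le x\le n-L$, choose a set of $2^{l'}$ consecutive integers in $[0,n-L]$ that contains $x$. Let $y$ be uniform on this set and independent of everything else.

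Put $v_y^\pm=\epsilon_lM_lu^\pm_{L,y}$. By Lemma 3.3 and the choice of $M_l$,

$$[\Delta w_y]+[v_y^-]=[\Delta w_{y+L}]+[v_y^+]. \tag{3.10}$$

Let $\nu$ be the law of a row of level $l$. Let $\nu^\pm$ be the law of $v_y^\pm+z$, where $z\sim\mathcal N(0,\sigma^2I_n)$ is independent of $y$.

For each value of $y$ and each sign, consider the event that the only nonzero shock of the row equals $M_l$ and enters the filter $\epsilon_la_L^\pm$ at time $y+1$. These events are disjoint, and each has probability at least $\pi_l(1-\pi_*)/2\ge\pi_l/4$. Hence $\nu\ge(2^{l'}\pi_l/4)\,\nu^\pm$.

Let $G_l^\circ$ be the contribution of $m_l-1$ rows of level $l$. By Lemma 3.5,

$$\mathrm{TV}\big(G_l,\ G_l^\circ+[v_y^\pm+z]\big)\le\lambda_l:=(m_l2^{l'}\pi_l)^{-1/2}\le C(2^D/\Lambda)^{1/2}\,t_l^{\theta/2}. \tag{3.11}$$

Write $\Sigma=\Sigma_l+G_l^\circ$, and consider the following six random matrices:

1. $H_x+\Sigma_{l+1}$
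2. $H_x+\Sigma+[v_y^-+z]$
3. $H_y+\Sigma+[v_y^-+z]$
4. $H_{y+L}+\Sigma+[v_y^++z]$
5. $H_{x+L}+\Sigma+[v_y^++z]$
6. $H_{x+L}+\Sigma_{l+1}$

The distances from 1 to 2 and from 5 to 6 are at most $\lambda_l$, by (3.11).

The distances from 2 to 3 and from 4 to 5 are at most $d_{l'}$. Indeed, conditionally on $y$ we have $|x-y|<2^{l'}$, and everything other than $H$ and $\Sigma_{l'}$ is a common independent summand.

Matrices 3 and 4 have the same law. To see this, condition on $y$ and apply Lemma 3.4(a) and (3.10) to the two-row matrix formed by row 1 and the inserted row.

A displacement of exactly $2^l$ thus costs at most $2\lambda_l+2d_{l'}$. A displacement smaller than $2^{l+1}$ consists of at most one such step and a remainder smaller than $2^l$. Therefore

$$d_{l+1}\le d_l+2d_{(l-D)_+}+2\lambda_l,\qquad l_0\le l\le l_1. \tag{3.12}$$

**Step 5: solving the recursion.** Clearly $d_0=0$. If $1\le l\le l_0$, then $2^l\le\kappa h^{-\theta}p/(ns^2)$. Lemma 3.4(b) and $ns>1/4$ give

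$$d_l\le C\,(2^lns^2/p)^{1/2}\le C\sqrt\kappa\,h^{-\theta/2}.$$

Fix $\kappa$ so small that $C\sqrt\kappa\le1/8$. Since $t_l\ge1/h$, (3.9) holds for $l\le l_0$.

Let $a=2^{\theta/2}>1$. Fix $D$ with $2a^{-D}\le(a-1)/2$. Then, using (3.11), fix $\Lambda$ so large that $2\lambda_l\le(a-1)t_l^{\theta/2}/16$ at every level. If (3.9) holds up to some level $l$, then (3.12) gives

$$d_{l+1}\le\tfrac18t_l^{\theta/2}\Big\{1+2a^{-D}+\frac{a-1}2\Big\}\le\tfrac18\,a\,t_l^{\theta/2}=\tfrac18t_{l+1}^{\theta/2}.$$

This proves (3.9). The constants $\kappa,D,\Lambda$ depend only on $q$. So all the requirements that $\psi_3$ be large are met by one choice of $C_0$. ∎

### 3.4 Proof of Theorem 2.3

Take $\mu=0$, $\gamma=2$, and $\tau_0,\tau_1$ as in Section 3.3. For each block $i$ and time $t$, let $S^+_{it}$ and $S^-_{it}$ be independent gamma variables with density $f(x)=\frac{27}2x^2e^{-3x}I(x>0)$. They have mean $1$ and second moment $4/3$.

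Group the coordinates of each block into $\lfloor b/2\rfloor$ pairs, giving $m\ge p/3$ pairs in all. For pair $k$ in block $i$, let

$$\eta^\pm_{kt}=(S_{it}^\pm)^{1/2}z^\pm_{kt},$$

with independent standard normal $z_{kt}^\pm$. Any unpaired coordinate is an independent standard normal variable. The coordinates are uncorrelated, with variance $1$ and fourth moment at most $4$, so (M3) holds.

For $k\le m$, let error series $k$ be the sum of $\eta_k^+$ filtered by $a_1^+$ and $\eta_k^-$ filtered by $a_1^-$. The other series are zero. Then $\|A_0\|\le1+\omega/(2n)$, $\|A_j\|=\omega/n$ for $1\le j<n$, and $A_j=0$ for $j\ge n$. So (M2) holds.

Draw $\delta_1,\dots,\delta_m$ independently from $\mathcal N(0,8s/m)$, and set the other entries to zero. By Chernoff's bound, (M1) fails with probability

$$P(\chi^2_m<m/2)\le e^{-m/12}\le e^{-p/36}.$$

Thus (3.3) holds for the resulting mixtures after subtracting $e^{-p/36}$ from its right side.

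Given the variables $S$, and with $\delta$ integrated out, the series are independent centered Gaussian vectors. A series built from block $i$ has covariance

$$\sum_{t\le n}\big(S^+_{it}[u^+_{1,t-1}]+S^-_{it}[u^-_{1,t-1}]\big)+\frac{8s}m[w_\tau].$$

Put $a=8ns/(\omega m)\le24\rho/\omega$. Summing Lemma 3.3 over $x=\tau,\dots,n-1$ shows that the last term equals $a\sum_{t=\tau+1}^n([u^+_{1,t-1}]-[u^-_{1,t-1}])$. The covariance is therefore a fixed function of

$$\tilde S_{it}^\pm=S^\pm_{it}\pm aI(t>\tau).$$

So the data arise from $\tilde S$ through a kernel that does not involve $\tau$, and it suffices to compare the two laws of $\tilde S$.

These laws differ by a shift of size $a$ in $2N(2h-1)$ independent coordinates. The Hellinger affinity for one coordinate is

$$\int\sqrt{f(x)f(x+a)}\,dx=(1+\tfrac32a)e^{-3a/2}\ge e^{-9a^2/8}.$$

The total affinity $\mathcal A$ is at least $e^{-9Nha^2/2}$. Le Cam's inequality $1-\mathrm{TV}\ge\mathcal A^2/2$ now gives

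$$R(h)\ge\tfrac14e^{-9Nha^2}-e^{-p/36}.\qquad∎$$

### 3.5 Proofs of Proposition 2.4 and Corollary 2.2

*Proof of Proposition 2.4.* Put $\bar\rho=\max(\rho,4)$ and $M^2=np\bar\rho$. Let the $\eta_{kt}$ be i.i.d., equal to each of $\pm M$ with probability $1/(2M^2)$ and otherwise zero. Take $\mu=0$, $\gamma=1$, $A_j=I_p/n$ for $j<n$, and $A_j=0$ otherwise. Draw $\tau$ uniformly from $\mathcal T$ and, independently, $\delta$ uniformly from $\{\pm(M/n)e_k:k\le p\}$. Then $\|\delta\|^2\ge s$.

Let $\mathcal E$ be the event that exactly one of the $p(2n-1)$ innovations affecting the sample is nonzero, and that it occurs at a time $\tau^*+1$ with $\tau^*\in\mathcal T$. Then

$$P(\mathcal E)\ge\frac{p|\mathcal T|}{M^2}\Big(1-\frac{2np}{M^2}\Big)\ge\frac{|\mathcal T|}{2n\bar\rho}.$$

Given $\mathcal E$, we have $X_t=\delta I(t>\tau)+\delta^*I(t>\tau^*)$, where $(\tau,\delta)$ and $(\tau^*,\delta^*)$ are i.i.d. By symmetry, every estimator satisfies

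$$P(|\tilde\tau-\tau|\ge h\mid\mathcal E)\ge\tfrac12P(|\tau-\tau^*|\ge2h\mid\mathcal E)\ge\tfrac12\Big(1-\frac{4h}{|\mathcal T|}\Big)\ge\tfrac14 .$$

This proves the lower bound. Conversely, if $\rho\to\infty$, then $\psi(\lceil\epsilon n\rceil)\to0$ for every $\epsilon>0$, and Theorem 2.1 gives consistency. ∎

*Proof of Corollary 2.2.* Here $\psi(1)=s^{-1/2}+(s\rho)^{-1/2}+\rho^{-1}$, so sufficiency follows from Theorem 2.1.

If $R(1)\to0$, then (3.4) forces $s\to\infty$. Suppose that $\rho$ stayed bounded along a subsequence. Then $p=ns/\rho\to\infty$ along it, and Theorem 2.3 would keep $R(1)$ bounded away from zero. Hence $\rho\to\infty$. ∎
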